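# Dependent sampling can restore the curse of dimensionality in doubly robust estimation of a distribution function

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study estimation of the distribution function of a partly observed response from $N$ units, with covariates in a cube of fixed dimension $d$. Selection is ignorable, with probabilities bounded away from zero, but may be dependent across units, as in a survey. A doubly robust estimator must be accurate when either a working selection probability is correct or the conditional distribution of the response is an $s$-smooth function of $m$ unknown linear indices. The design is otherwise unknown, and is assumed only to give Horvitz–Thompson errors of order $N^{-1/2}$ in $k$-th mean. We prove that the minimax rate is
$$N^{-1/2}+N^{-s/d_k},\qquad d_k=m+2(d-m)/k,$$
apart from a possible logarithmic factor when $s=d_k/2$, or when $k=2$ and the loss is the supremum norm. Thus, if only variances are controlled, dimension reduction does not improve the rate at all. Up to a logarithm, this remains so when the first and second order inclusion probabilities are exactly those of Bernoulli sampling. One estimator attains the rate without knowing $k$. If the index model holds and $s>d_k/2$, it has the same Gaussian limit as an efficient nonparametric estimator under independent sampling, whether or not the working probability is correct.

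**Keywords:** curse of dimensionality; dimension reduction; distribution function; double robustness; minimax rate; survey sampling

## 1 Introduction

Auxiliary variables are the main resource for recovering the distribution of a variable that is only partly observed. When there are many of them, it is natural to compress them into a few indices before smoothing. We ask how much this compression can achieve if the estimator must remain valid when the index model is wrong.

The data are
$$(X_i,\delta_i,\delta_iY_i),\qquad i=1,\dots,N. \tag{1}$$
The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$, and $\delta_i=1$ if $Y_i$ is observed and $0$ otherwise. With $\mathbf X=(X_1,\dots,X_N)$, selection is ignorable in the sense that
$$\delta=(\delta_1,\dots,\delta_N)\ \text{ is independent of }\ (Y_1,\dots,Y_N)\ \text{ given }\ \mathbf X. \tag{2}$$
The $\delta_i$ may be dependent. The target is the distribution function $F$ of $Y$, and $Q(y|x)$ denotes the conditional distribution function.

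Early estimators of $F$ used a linear regression model (Chambers & Dunstan, 1986; Rao et al., 1990) or kernel smoothing on the covariate (Kuk, 1993; Cheng & Chu, 1996). Hu, Follmann & Qin (2011) proposed smoothing on a working index instead. Their estimator is consistent if the selection probability is correct, or if $Q(y|X)$ is an unspecified function of the index. Its purpose is to combine this double robustness with freedom from the curse of dimensionality. Their limit theory is for independent $\delta_i$. For survey data they report consistency and leave asymptotic normality open.

For independent $\delta_i$, the two aims are compatible even when the index is unknown. This is essentially a consequence of the theory of minimax balancing weights (Kallus, 2020; Hirshberg & Wager, 2021). Survey theory replaces independence by conditions on inclusion probabilities of low order, usually two or four (Breidt & Opsomer, 2000; Boistard et al., 2017). Model-assisted estimators with known inclusion probabilities have been studied for single index models by Wang (2009) and for general learners by An et al. (2026). Chiba & Morikawa (2026) develop efficiency theory for complex designs, and Chen (2026) shows that first and second order inclusion probabilities do not determine asymptotic normality. We know of no earlier minimax theory for double robustness under such low order conditions.

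We find that under these conditions the two aims conflict, and we determine the extent of the conflict. If the design controls $k$ moments, a model with $m$ unknown indices behaves as a nonparametric model of dimension $d_k=m+2(d-m)/k$. For a single index this equals $d$ when $k=2$ and $(d+1)/2$ when $k=4$, and it approaches one only as $k\to\infty$.

The reason is that a design can be accurate for each fixed variable while every sample is unbalanced along some random direction. Such a sample can look exactly like an independent sample from an index model with a different selection probability. The two explanations imply different values of $F$.

Section 2 defines the models and the estimator. Section 3 gives the upper bound, the lower bounds and a Gaussian limit theorem for dependent samples. Section 4 discusses limitations, and the proofs are in the appendix.

## 2 Methodology

Write $\|h\|_2^2=Eh^2(X)$, $\|W\|_{(k)}=(E|W|^k)^{1/k}$ and $\rho_N(h)=N^{1/2}\|h\|_2+\|h\|_\infty$. Fix $c>0$, $B<\infty$ and a real number $k\ge2$. We call the selection *regular of order $k$*, with selection probability $\pi:[0,1]^d\to[c,1]$, if
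$$\Big\|\sum_{i=1}^N\Big\{\frac{\delta_i}{\pi(X_i)}-1\Big\}h(X_i)\Big\|_{(k)}\le B\rho_N(h)\quad\text{for all bounded measurable }h. \tag{3}$$
That is, the Horvitz–Thompson estimator has $k$ moments of the usual size for each fixed variable.

Let $\pi_i=\Pr(\delta_i=1|\mathbf X)$. As shown in A.1, (3) holds for some $B$ if $\|\max_i|\pi_i-\pi(X_i)|\|_{(k)}=O(N^{-1/2})$ and, for all real $a_i$,
$$E\Big\{\Big|\sum_i a_i(\delta_i-\pi_i)\Big|^k\,\Big|\,\mathbf X\Big\}\le C\Big(\sum_i a_i^2\Big)^{k/2}. \tag{4}$$
For $k=2$, (4) says that the design effect is bounded. For $k=4$ it follows, by expanding the power, from conditions (C2)–(C4) of Boistard et al. (2017). For even $k$ it holds if any $k$ of the $\delta_i$ are independent given $\mathbf X$. For every $k$ it holds under independent selection and under negatively associated designs, such as simple random sampling (Shao, 2000).

Fix $1\le m\le d$, $s>0$ and $\Lambda\ge1$. Let $\|L\|_{C^s}$ be the Hölder norm on $\mathbb R^m$. It is the largest of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of top order. The index class is
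$$\mathcal R=\{x\mapsto L(V^Tx):\ V\in\mathbb R^{d\times m},\ V^TV=I_m,\ \|L\|_{C^s}\le\Lambda\}.$$
Let $p:[0,1]^d\to[c,1]$ be a given working selection probability. We consider three models, none of which restricts the law of $X$.

- $\mathcal M_p(k)$: condition (3) holds with $\pi=p$, and $Q$ is arbitrary.
- $\mathcal M_Q(k)$: condition (3) holds with some unknown $\pi$, and $Q(y|\cdot)\in\mathcal R$ for every $y$. The index and the link may vary with $y$.
- $\mathcal M_Q^{\rm ind}$: $Q(y|\cdot)\in\mathcal R$ for every $y$, and the $\delta_i$ are independent given $\mathbf X$, with $\pi_i=\pi(X_i)\ge c$ for some unknown $\pi$.

The third model is contained in the second when $B$ is large enough. An estimator may use the data (1) and the definitions of the models, but no further information about the design.

For weights $w\in[0,\infty)^N$, define the weighted distribution function and its imbalance by
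$$F_w(y)=\frac1N\sum_i\delta_iw_i1(Y_i\le y),\qquad D(w)=\sup_{f\in\mathcal R}\Big|\frac1N\sum_i(\delta_iw_i-1)f(X_i)\Big|.$$
We write $1/p$ for the weights $1/p(X_i)$, and similarly $1/\pi$. The estimator is computed in three steps.

**Step 1** Compute the Horvitz–Thompson estimator $F_{1/p}$ and its imbalance $D(1/p)$.

**Step 2** Let $\hat w\ge0$ minimize $D(w)^2+N^{-2}\sum_i\delta_iw_i^2$, with $\hat w_i=0$ when $\delta_i=0$.

**Step 3** Set
$$\hat F(y)=\operatorname{median}\{F_{1/p}(y)-2D(1/p),\ F_{\hat w}(y),\ F_{1/p}(y)+2D(1/p)\}. \tag{5}$$

Step 2 gives the minimax weights of Kallus (2020) and Hirshberg & Wager (2021). Step 3 is a limited translation rule in the spirit of Efron & Morris (1971). Under the index model, $D(1/p)$ bounds the bias of $F_{1/p}$, so a much larger correction is never needed. The function $\hat F$ is nondecreasing and right continuous. It depends on neither $k$ nor $B$.

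## 3 Asymptotic properties

The dimensions $d$ and $m$ are fixed unless stated otherwise. Put
$$d_k=m+\frac{2(d-m)}k,\qquad r_N=\begin{cases}N^{-1/2},&s>d_k/2,\\ N^{-1/2}\log N,&s=d_k/2,\\ N^{-s/d_k},&s<d_k/2.\end{cases}$$

### Theorem 1

*There is a constant $C$, depending only on $(d,m,s,\Lambda,k,B,c)$, such that for $N\ge3$ and every law in $\mathcal M_p(k)\cup\mathcal M_Q(k)$,*
$$\sup_yE|\hat F(y)-F(y)|\le Cr_N.$$
*Moreover, $E\|\hat F-F\|_\infty$ is at most $Cr_N$ if $k>2$, and at most $C(r_N+N^{-1/2}\log N)$ if $k=2$.*

**Remark 1**—The same estimator satisfies Theorem 1 for every $k$ at which the design is regular. Under independent selection $k$ can be taken arbitrarily large, so the rate is $N^{-1/2}$ whenever $s>m/2$, whatever the value of $d$.

The next theorem shows that the dependence on $d$ for finite $k$ is unavoidable.

### Theorem 2

*Let $p\equiv1/2$, $c\le3/8$, $\Lambda\ge2$ and $B\ge B_0$, where $B_0$ depends only on $k$ and $c$. There is $c_0>0$ such that, for all large $N$ and every estimator $\tilde F$,*
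$$\sup_{\mathcal M_p(k)\cup\mathcal M_Q^{\rm ind}}E|\tilde F(1/2)-F(1/2)|\ge c_0\big(N^{-1/2}+N^{-s/d_k}\big).$$
*This remains true if $X$ is known to be uniform, the index is the same for all $y$, and the inclusion probabilities in $\mathcal M_p(k)$ are exactly $1/2$.*

Together, Theorems 1 and 2 give the minimax rate. Doubly robust estimation of $F(y)$ at rate $N^{-1/2}$ is possible if $s>m/2+(d-m)/k$, and impossible if the inequality is reversed. For a single index with a Lipschitz link, the critical number of moments is $2(d-1)$. When $k=2$ we have $d_k=d$ for every $m$, so the rate is the same as with no dimension reduction.

The loss is caused by asking for both kinds of robustness. In $\mathcal M_p(k)$ alone, $F_{1/p}(y)$ has error of order $N^{-1/2}$. By Remark 1, $\hat F$ has the same rate in $\mathcal M_Q^{\rm ind}$ alone when $s>m/2$. The slower rate appears only over the union.

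**Remark 2**—The lower bound of order $N^{-s/d_k}$ also holds for the median of $Y$, among laws whose density on $[0,1]$ lies between $2/3$ and $4/3$. It also holds over the designs in $\mathcal M_p(k)\cup\mathcal M_Q(k)$ with fixed sample size $n=\lfloor N/8\rfloor$, where $p\equiv n/N$, $c\le1/15$ and $B_0$ is larger.

**Remark 3**—If $d$ may grow, the obstruction needs neither a weak signal nor an oscillating link. For $d\ge N^{k/2}$, no estimator is uniformly consistent over $\mathcal M_p(k)$ together with independent samples in which $Q(y|x)$ is one of two fixed smooth monotone functions of a single unknown coordinate of $x$. Here $p$, $c$ and $B$ are as in Theorem 2.

One might hope to avoid the obstruction by specifying low order inclusion probabilities exactly. For an integer $k\ge2$, let $\mathcal I(k)$ be the model in which $Q$ is arbitrary and, given $\mathbf X$, any $k$ of the $\delta_i$ are independent with success probability $1/2$.

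### Theorem 3

*Let $c\le3/8$ and $\Lambda\ge2$. There is $c_0>0$ such that, for all large $N$ and every estimator $\tilde F$,*
$$\sup_{\mathcal I(k)\cup\mathcal M_Q^{\rm ind}}E|\tilde F(1/2)-F(1/2)|\ge c_0N^{-ks/d}.$$
*For $k=2$ the right side can be replaced by $c_0N^{-s/d}/\log N$.*

For $k=2$ and $s<d/2$, this matches Theorem 1 up to the logarithm. For any fixed $k$, agreement with Bernoulli sampling up to order $k$ does not permit rate $N^{-1/2}$ once $d>2ks$.

We turn to limit distributions. Let $\xi_\alpha$ be the $\alpha$-quantile of $F$, and let $\hat\xi_\alpha=\inf\{y:\hat F(y)\ge\alpha\}$.

### Theorem 4

*Fix the law of $(X,Y)$ and the functions $\pi$ and $p$. Suppose that (3) holds for every $N$ with the same $k$ and $B$, that $Q(y|\cdot)\in\mathcal R$ for every $y$, and that $s>d_k/2$. Then, whether or not $p=\pi$, uniformly in $y$,*
$$\hat F(y)-F(y)=\frac1N\sum_i\Big[Q(y|X_i)-F(y)+\frac{\delta_i}{\pi(X_i)}\{1(Y_i\le y)-Q(y|X_i)\}\Big]+o_p(N^{-1/2}). \tag{6}$$
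*The process $N^{1/2}(\hat F-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process with covariance*
$$\Sigma(y,y')=F(y\wedge y')-F(y)F(y')+E\big[\{\pi(X)^{-1}-1\}\{Q(y\wedge y'|X)-Q(y|X)Q(y'|X)\}\big].$$
*If $0<\alpha<1$ and $F$ has a positive derivative at $\xi_\alpha$, then $N^{1/2}(\hat\xi_\alpha-\xi_\alpha)$ converges in law to $N\{0,\Sigma(\xi_\alpha,\xi_\alpha)/F'(\xi_\alpha)^2\}$.*

The variance $\Sigma(y,y)$ is the nonparametric efficiency bound for independent selection (Robins et al., 1994). It is also the optimal variance of Hu et al. (2011). Theorem 4 therefore supplies, for the estimator (5) and under the index model, the kind of limit theory that they left open for survey data. It assumes no central limit theorem for the design and no convergence of joint inclusion probabilities.

## 4 Discussion

Conditions of second or fourth order are enough for the Horvitz–Thompson estimator, but in general they do not let a doubly robust estimator benefit fully from an unknown index. The number of moments required grows linearly with the number of discarded dimensions. Negatively associated designs control all moments and suffer no loss of rate when $s>m/2$.

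The lower bounds are worst case statements. The least favorable laws change with $N$, and their designs use a feature of the covariates that determines $Y$ and is unknown to the analyst. We have not shown that the bounds persist when the complete design is disclosed.

Three other questions remain. We have not determined the logarithmic factors in Theorem 1, or the exact exponent over $\mathcal I(k)$ for $k>2$. Theorem 4 gives no limit law when $p$ is correct and the index model fails. Finally, Step 2 is a convex program, but evaluating $D(w)$ requires a search over indices, and we make no claim about its cost for large $d$.

## APPENDIX: PROOFS

Constants $C$ may change from line to line. Put
$$e_i=\delta_i/\pi(X_i)-1,\qquad G_Nh=N^{-1/2}\sum_ie_ih(X_i),\qquad \varepsilon_i(y)=1(Y_i\le y)-Q(y|X_i).$$
Note that $|e_i|\le1/c$. We write $\mathcal Fu(\nu)=\int u(x)e^{-\mathrm i\nu^Tx}dx$.

### A.1 Proof of Theorem 1

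Rosenthal's inequality gives
$$\Big\|\sum_i\{h(X_i)-Eh(X)\}\Big\|_{(k)}+\Big\|\Big\{\sum_ih^2(X_i)\Big\}^{1/2}\Big\|_{(k)}\le C\rho_N(h). \tag{A.1}$$
Suppose $0\le\Delta\le C$ and $\|\Delta\|_{(k)}\le CN^{-1/2}$. Centering the sum $\sum_i|h(X_i)|$ and using (A.1) gives
$$\Big\|\Delta\sum_i|h(X_i)|\Big\|_{(k)}\le C\rho_N(h). \tag{A.2}$$
Writing $\delta_i-\pi(X_i)=(\delta_i-\pi_i)+\{\pi_i-\pi(X_i)\}$ now verifies the sufficient condition for (3) stated in Section 2.

**Lemma 1.** *Let the $v_i$ be functions of $(\mathbf X,\delta)$, let $q\in\{2,4\}$, and let $-\infty\le y_0<y_1\le\infty$. Conditionally on $(\mathbf X,\delta)$,*
$$E\sup_{y_0<y<y_1}\Big|\sum_iv_i\{\varepsilon_i(y)-\varepsilon_i(y_0)\}\Big|^q\le CE\Big\{\sum_iv_i^2\,1(y_0<Y_i<y_1)\Big\}^{q/2}.$$

*Proof.* By (2), the $Y_i$ are conditionally independent with laws $Q(\cdot|X_i)$. Symmetrize with random signs and then fix the $Y_i$. The resulting process runs through partial sums of independent signed terms, taken in increasing order of $Y_i$. Apply Doob's and Khintchine's inequalities. ∎

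The next lemma is the source of the exponent $d_k$. Let $\mathcal H$ be the convex hull of $\mathcal R$.

**Lemma 2.** *Under (3), $ED(1/\pi)\le Cr_N$. If also $s>d_k/2$, then*
$$\lim_{\epsilon\to0}\limsup_{N\to\infty}E\sup\{|G_Nf|:f\in\mathcal H,\ \|f\|_2\le\epsilon\}=0. \tag{A.3}$$

*Proof.* Choose a real Schwartz function $\chi$ on $\mathbb R^d$ with $\chi\ge1$ on the cube and $\mathcal F\chi$ supported in the unit ball. Define
$$Z(\nu)=G_N(e^{\mathrm i\nu^T\cdot}/\chi),\qquad Z_j=\Big\{2^{-jd}\int_{|\nu|\le2^{j+2}}|Z(\nu)|^kd\nu\Big\}^{1/k}.$$
Applying (3) to real and imaginary parts gives $\|Z(\nu)\|_{(k)}\le4B$. Hence $EZ_j^k\le C$ for all $j\ge0$.

Let $f=L(V^T\cdot)\in\mathcal R$. The Littlewood–Paley decomposition gives $L=\sum_{j\ge0}L_j$, where $\|L_j\|_\infty\le C2^{-js}$ and $L_j$ has spectrum in the ball of radius $2^{j+1}$. The Schwartz function $u_j=\chi L_j(V^T\cdot)$ satisfies $\|u_j\|_{L^2(\mathbb R^d)}\le C2^{-js}$. Its spectrum lies within distance one of the disc $\{V\eta:|\eta|\le2^{j+1}\}$. That neighborhood has volume at most $C2^{jm}$ and lies in the ball of radius $2^{j+2}$.

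By Fourier inversion, $G_NL_j(V^T\cdot)$ is a constant multiple of $\int\mathcal Fu_j(\nu)Z(\nu)\,d\nu$. Use Plancherel's identity and Hölder's inequality with reciprocal exponents $1/2$, $1/2-1/k$ and $1/k$. This gives
$$|G_NL_j(V^T\cdot)|\le C2^{-js}\,2^{jm(1/2-1/k)}\,2^{jd/k}Z_j=C2^{j(d_k/2-s)}Z_j. \tag{A.4}$$
The right side does not depend on $L$ or $V$. Using (A.4) for $j\le J$ and the supremum norm for $j>J$,
$$ED(1/\pi)\le CN^{-1/2}\sum_{j\le J}2^{j(d_k/2-s)}+C2^{-Js}.$$
The choice $2^J\asymp N^{1/d_k}$ proves the first claim.

Now let $\kappa=s-d_k/2>0$, and fix $J$ and $\eta>0$. For each $f\in\mathcal H$, fix a representation as a convex combination of index functions. Let $f_J$, a function on $\mathbb R^d$, be the same combination with each $L$ replaced by $\sum_{j\le J}L_j$. By (A.4),
$$E\sup_{f\in\mathcal H}|G_N(f-f_J)|\le C2^{-J\kappa}.$$
The $f_J$ are uniformly bounded and uniformly Lipschitz. Thus $\{\chi f_J\}$ is totally bounded in $L^2(\mathbb R^d)$. Partition $\mathcal H$ into $M=M(J,\eta)$ classes, within each of which these functions are at most $\eta$ apart. For $f$ and $\tilde f$ in the same class, Fourier inversion gives
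$$|G_N(f_J-\tilde f_J)|\le C\eta2^{Jd/2}Z_J.$$
From each class choose, if possible, one member with $\|f\|_2\le\epsilon$, and apply (3) to these members. The expectation in (A.3) is then at most
$$C2^{-J\kappa}+C\eta2^{Jd/2}+MB(\epsilon+\Lambda N^{-1/2}).$$
Let $N\to\infty$, $\epsilon\to0$, $\eta\to0$ and $J\to\infty$, in that order. ∎

**Lemma 3.** *Under (3), for arbitrary $Q$, $E\sup_y|G_NQ(y|\cdot)|$ is at most $C$ if $k>2$, and at most $C\log N$ if $k=2$.*

*Proof.* We use Rademacher–Menshov chaining. On an enlarged space write $Y=F^{-1}(U)$ with $U$ uniform, and put $h_u(x)=\Pr(U\le u|X=x)$. Then $Q(y|X)=h_{F(y)}(X)$ for all $y$, almost surely. Also $h_u$ increases in $u$, and $\|h_v-h_u\|_2^2\le v-u$ for $u<v$.

Take $N^{1/2}\le2^J<2N^{1/2}$. At level $j\le J$ there are $2^j$ dyadic increments of $G_Nh_u$. By (3), each has $k$-th norm at most $C2^{-j/2}$. The expected maximum over the dyadic points of level $J$ is therefore at most $C\sum_{j\le J}2^{j(1/k-1/2)}$.

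By monotonicity, the oscillation between neighboring dyadic points is at most
$$c^{-1}\Big[N^{1/2}2^{-J}+2\sup_uN^{-1/2}\Big|\sum_i\{h_u(X_i)-u\}\Big|\Big].$$
This has bounded expectation, by Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality. ∎

We now prove the theorem. For weights depending on $(\mathbf X,\delta)$,
$$F_w(y)-F(y)=\frac1N\sum_i(\delta_iw_i-1)Q(y|X_i)+R_w(y), \tag{A.5}$$
where
$$R_w(y)=\frac1N\sum_i\delta_iw_i\varepsilon_i(y)+\frac1N\sum_i\{Q(y|X_i)-F(y)\}.$$
Lemma 1 and the last step of Lemma 3 give
$$E\|R_w\|_\infty\le CN^{-1}E\Big(\sum_i\delta_iw_i^2\Big)^{1/2}+CN^{-1/2}. \tag{A.6}$$

In $\mathcal M_p(k)$, definition (5) gives $|\hat F-F|\le|F_{1/\pi}-F|+2D(1/\pi)$. The claims follow from (A.5), (A.6) and Lemma 2, together with (3) for fixed $y$ and Lemma 3 for the supremum.

In $\mathcal M_Q(k)$, the first term of (A.5) is at most $D(w)$ in absolute value. Comparing $\hat w$ with $1/\pi$ in Step 2 shows that
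$$\max\Big\{D(\hat w),\ N^{-1}\Big(\sum_i\delta_i\hat w_i^2\Big)^{1/2}\Big\}\le D(1/\pi)+c^{-1}N^{-1/2}.$$
Hence $E\|F_{\hat w}-F\|_\infty\le Cr_N$. Also, $F(y)$ is within $|R_{1/p}(y)|$ of the interval $F_{1/p}(y)\pm2D(1/p)$. Since (5) is the projection onto this interval,
$$|\hat F-F|\le|F_{\hat w}-F|+|R_{1/p}|.$$
Apply (A.6) once more. ∎

### A.2 Proof of Theorem 2 and Remarks 2 and 3

We first construct two experiments with nearly the same observed data. The irregular response function below is a device of Robins & Ritov (1997). Perturbing the selection probability and the response law by common bumps follows Robins et al. (2009).

Let $X$ be uniform on the cube, and let $\langle\cdot,\cdot\rangle$ be the Lebesgue inner product there. Let $g$ be a random function such that $|g|\le1/4$ and $-g$ has the same law as $g$. Fix $0<a\le1$, and put $\psi(y)=1(y\le1/2)-1(y>1/2)$.

For a function $\phi$ from the cube to $[0,1]$, define the law $P_\phi$ as follows. Set $Y_i=\phi(X_i)$. Draw $g$ independently of $\mathbf X$, and then select units independently with probabilities
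$$\tfrac12\big[1+g(X_i)\{1+a\psi(\phi(X_i))\}\big]. \tag{A.7}$$
The draw of $g$ is part of the design. Condition (2) holds, and $\Pr(\delta_i=1|\mathbf X)=1/2$.

For a fixed $g$, let $P'_g$ be the law with independent selection and
$$\pi_g(x)=\frac{1+g(x)}2,\qquad Q_g(y|x)=y+a\min(y,1-y)\frac{g(x)}{1+g(x)},\quad0\le y\le1.$$
Its marginal distribution function satisfies
$$F_g(1/2)-\frac12=\frac a2\Big(\int g-\int\frac{g^2}{1+g}\Big)\le\frac a2\Big(\int g-\frac45\int g^2\Big). \tag{A.8}$$

**Lemma 4.** *There is a random $\phi$ such that $Y$ is uniform under every $P_\phi$, and the laws of the data (1) under $E_\phi P_\phi$ and $E_gP'_g$ are within $1/N$ in total variation. If*
$$\|\langle g,h\rangle\|_{(k)}\le N^{-1/2}\|h\|_2\quad\text{for all bounded }h, \tag{A.9}$$
*then every $P_\phi$ belongs to $\mathcal M_p(k)$, with $p\equiv1/2$ and $B$ depending only on $k$.*

*Proof.* Let $\phi(x)$ be the fractional part of $N^3x_1+U_{\lceil N^3x_1\rceil}$, where the $U_l$ are independent and uniform on $[0,1]$. For each realization of the $U_l$, $\phi(X)$ is uniform.

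With probability at least $1-1/N$, the integers $\lceil N^3X_{i1}\rceil$ are distinct. On this event, after averaging over $\phi$, the $Y_i$ are independent and uniform given $\mathbf X$. Given also $g$, unit $i$ is selected with probability $\{1+g(X_i)\}/2$. If it is selected, its response has density $1+a\psi(y)g(X_i)/\{1+g(X_i)\}$. This is the observed data law under $P'_g$.

Under $P_\phi$ and given $g$, the variables $(2\delta_i-1)h(X_i)$ are independent and identically distributed. Their mean is $\langle g,\tilde h\rangle$, where $\tilde h=(1+a\psi\circ\phi)h$ and $\|\tilde h\|_2\le2\|h\|_2$. Rosenthal's inequality bounds the $k$-th norm of their centered sum by $C\rho_N(h)$. By (A.9), the sum of their means has $k$-th norm at most $2N^{1/2}\|h\|_2$. ∎

Call $g$ *good* if $P'_g\in\mathcal M_Q^{\rm ind}$ and $|F_g(1/2)-1/2|\ge2\gamma$. Suppose that $g$ is good with probability tending to one. For the event $A=\{|\tilde F(1/2)-1/2|\ge\gamma\}$, Lemma 4 gives
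$$E_\phi P_\phi(A)+E_g\{P'_g(A^c)1(g\text{ good})\}\ge1-o(1). \tag{A.10}$$
The error is at least $\gamma$ on $A$ under $P_\phi$, and on $A^c$ under a good $P'_g$. Hence the maximum risk is at least $\gamma/4$ for large $N$.

It remains to construct $g$. Put $\omega=N^{1/d_k}$. Let $b_0$ be a nonzero smooth function with compact support in $(0,1)^m$, and let $b=\partial_1^db_0$. We will multiply $b_0$ by a small constant, so in particular $\|b\|_\infty\le1/4$.

Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$, and let $\mathbf e_1$ be the first unit vector of $\mathbb R^m$. Independently draw $\theta$ uniform on $[0,1]^{d-m}$, $z$ uniform on $[0,1]^m$, and fair signs $\sigma_j$, $j\in\mathbb Z^m$. Define
$$t_\theta(x)=x'+(\theta^Tx'')\mathbf e_1,\qquad g(x)=\sum_j\sigma_j\,b\{\omega t_\theta(x)-z-j\}.$$
If $m=d$, the variables $\theta$ and $x''$ are absent.

To verify (A.9), extend $h$ by zero and put
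$$H_\theta(t)=\int h\{t-(\theta^Tx'')\mathbf e_1,\,x''\}\,dx''.$$
Then $\|H_\theta\|_{L^2(\mathbb R^m)}\le\|h\|_2$ and $\mathcal FH_\theta(\eta)=\mathcal Fh(\eta,\eta_1\theta)$. Also $\langle g,h\rangle=\sum_j\sigma_jA_j$, where
$$A_j=\int H_\theta(t)\,b(\omega t-z-j)\,dt.$$
Let $S=\sum_jA_j^2$. The bumps have disjoint supports, so
$$S\le C\omega^{-m}\|h\|_2^2. \tag{A.11}$$
Averaging over $z$ turns the sum into an integral, and Plancherel's identity gives
$$E_zS=C\omega^{-m}\int|\mathcal Fh(\eta,\eta_1\theta)|^2\,|\mathcal Fb(\eta/\omega)|^2\,d\eta.$$
Now average over $\theta$ by substituting $\nu=\eta_1\theta$. The Jacobian factor is $|\eta_1|^{-(d-m)}$. Since $b=\partial_1^db_0$, we have $|\mathcal Fb(\eta)|^2\le C|\eta_1|^{d-m}$. It follows that
$$ES\le C\omega^{-d}\|h\|_2^2. \tag{A.12}$$
Khintchine's inequality, (A.11) and (A.12) yield
$$E|\langle g,h\rangle|^k\le CES^{k/2}\le C\omega^{-m(k/2-1)-d}\|h\|_2^k=CN^{-k/2}\|h\|_2^k.$$
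Multiplying $b_0$ by a small constant gives (A.9).

The map $t_\theta$ is linear with bounded norm and rank $m$. It therefore equals $R^TV^Tx$, with $V^TV=I_m$ and $R$ bounded. So $Q_g(y|\cdot)$ is an index function whose link has Hölder norm at most $1+Ca\omega^s$. Take $a=c_1\omega^{-s}$, with $c_1$ small enough that this norm is at most $2$. Then $P'_g\in\mathcal M_Q^{\rm ind}$.

The function $g^2$ has period $1/\omega$ in each coordinate of $x'$, so $\int g^2\ge2^{-m}\int b^2$. Taking $h=1$ in (A.9) shows that $\int g\to0$ in probability. By (A.8), $g$ is good with probability tending to one for some $\gamma\asymp a\asymp N^{-s/d_k}$.

Finally, the term $N^{-1/2}$ is the usual two point bound with $Y$ independent of $X$. This proves Theorem 2. ∎

*Proof of Remark 2.* The density of $F_g$ lies in $[2/3,4/3]$. For good $g$ its median is therefore at least $3\gamma/2$ from $1/2$, and the argument for (A.10) applies.

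For fixed sample size, let $n_\delta=\sum_i\delta_i$. In both experiments $n_\delta\ge N/5$, except with exponentially small probability. On that event, retain a simple random subsample of size $n$ from the selected units. Otherwise draw a simple random sample of size $n$ from all units. Call the new indicators $\delta_i'$. Outside the exceptional event, the new data are obtained from the old by the same random map in both experiments. Thus (A.10) persists.

We check (3) for $\pi'=n\pi/\{NE\pi(X)\}$, where $\pi$ is $1/2$ or $\pi_g$. For large $N$, $\pi'$ lies in $[1/15,1]$. On $\{n_\delta\ge N/5\}$, the sum in (3) equals
$$\sum_i\Big(\delta_i'-\frac{n\delta_i}{n_\delta}\Big)\frac{h(X_i)}{\pi'(X_i)}+\Big\{\frac{NE\pi(X)}{n_\delta}-1\Big\}\sum_i\frac{\delta_ih(X_i)}{\pi(X_i)}+\sum_ie_ih(X_i).$$
Each term has $k$-th norm at most $C\rho_N(h)$. For the first, use (4) for simple random sampling, given $(\mathbf X,\delta)$, and then (A.1). For the second, use (A.2) and $\|n_\delta-NE\pi(X)\|_{(k)}\le CN^{1/2}$, which follows from (3) and (A.1) with $h=\pi$. For the third, use (3). The exceptional event contributes at most $C\|h\|_\infty$. ∎

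*Proof of Remark 3.* Take $a=1$ and $g(x)=\pm(x_j-1/2)/2$, with a fair sign and $j$ uniform on $\{1,\dots,d\}$. These $d$ functions are orthogonal, so $E|\langle g,h\rangle|^k\le d^{-1}\|h\|_2^k$. Thus (A.9) holds when $d\ge N^{k/2}$. By (A.8), $F_g(1/2)\le1/2-1/120$. The constants in Lemma 4 do not depend on $d$, so (A.10) applies with $\gamma=1/240$. ∎

### A.3 Proof of Theorem 3

In this subsection $\pi$ denotes the numerical constant. We use a large family of orthogonal plane waves, as in Barron's (1993) lower bound for linear approximation.

Let $\omega$ be an integer. Let $U$ and $U'$ be independent and uniform on $\{1,\dots,\omega\}^d$, and put $\nu=U-U'$. With $\vartheta$ uniform on $[0,2\pi)$ and $0<\beta\le1/4$, set
$$g(x)=\beta\cos(2\pi\nu^Tx+\vartheta).$$
Each value of $\nu$ has probability at most $\omega^{-d}$. When $\nu\ne0$, we have $\int g=0$ and $\int g^2=\beta^2/2$, and $g$ depends on the single index $\nu^Tx/|\nu|$. Taking $a=c_1\omega^{-s}$, we obtain (A.10) with $\gamma=a\beta^2/10$, provided $\omega\to\infty$.

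We now modify the design of $P_\phi$, given $\mathbf X$, so that it belongs to $\mathcal I(k)$. Put $s_i=2\delta_i-1$ and $\kappa_i=1+a\psi(\phi(X_i))\in[0,2]$. By (A.7), for $T\subset\{1,\dots,N\}$,
$$\mu_T:=E\Big(\prod_{i\in T}s_i\,\Big|\,\mathbf X\Big)=E_g\prod_{i\in T}\kappa_ig(X_i).$$

*General $k$.* Theorem 1.1 of O'Donnell & Zhao (2018) states that any law on $\{-1,1\}^N$ is within total variation distance $e^kW^{1/2}$ of a law whose $k$-dimensional marginals are uniform, where $W=\sum_{1\le|T|\le k}\mu_T^2$.

Take $\beta=1/4$, and let $\tilde g$ be an independent copy of $g$, with frequency $\tilde\nu$. Then $|\langle g,\tilde g\rangle|\le1/16$, and this inner product vanishes unless $\nu=\pm\tilde\nu$. Averaging over $\mathbf X$,
$$EW\le\sum_{j=1}^k\binom Nj4^jE|\langle g,\tilde g\rangle|^j\le2kN^k\omega^{-d}.$$
Choose $\omega=\lceil(32ke^{2k}N^k)^{1/d}\rceil$. Replace the conditional law of $(s_1,\dots,s_N)$ by a nearest law with uniform $k$-dimensional marginals, chosen measurably. The new law is in $\mathcal I(k)$, and the first term of (A.10) changes by at most $1/4$. The maximum risk is therefore at least a constant times $\gamma\asymp N^{-ks/d}$.

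*The case $k=2$.* Take $\omega=\lceil N^{1/d}\rceil$ and $\beta^2=1/(16\log N)$. The function $\Phi(x)=|Ee^{2\pi\mathrm iU^Tx}|^2$ is periodic, lies in $[0,1]$, and has integral $\omega^{-d}\le1/N$ over the cube. For $i\ne j$,
$$\mu_{\{i,j\}}=\tfrac12\beta^2\kappa_i\kappa_j\Phi(X_i-X_j).$$
Given $X_i$, the sum $\sum_{j\ne i}\Phi(X_i-X_j)$ has independent terms in $[0,1]$ and mean at most one. Its exponential has expectation at most $e^{e-1}$. With probability tending to one, all $N$ such sums are therefore at most $3\log N$, and then
$$\max_i\sum_{j\ne i}\mu_{\{i,j\}}\le3/8.$$

On this event, the matrix with unit diagonal and off-diagonal entries $-\sin(\pi\mu_{\{i,j\}}/2)$ is diagonally dominant, and so is a correlation matrix. By the arcsine formula, the signs of a centered Gaussian vector with this matrix have correlations $-\mu_{\{i,j\}}$. Mix this sign law with the original design, giving each weight $1/2$. Off the event, use independent fair signs.

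The resulting design is exactly pairwise independent, with inclusion probabilities $1/2$. The first term of (A.10) retains at least half its value, up to $o(1)$. The maximum risk is therefore at least a constant times $\gamma\asymp N^{-s/d}/\log N$. ∎

### A.4 Proof of Theorem 4

By (3) and the law of large numbers, for every bounded $h$,
$$N^{-1}\sum_i\delta_ih(X_i)\to E\{\pi(X)h(X)\}\quad\text{in probability}. \tag{A.13}$$
The class $\mathcal H$ is totally bounded in supremum norm on the cube. Hence this convergence is uniform over $\{|f|:f\in\mathcal H\}$.

*Nearly exact balance is possible.* Put $\lambda=N^{-1/4}$. Since $\mathcal H$ is convex and symmetric, the minimax theorem gives
$$\min_{\max_i|v_i|\le\lambda}D(1/\pi+v)=\sup_{f\in\mathcal H}\Big\{N^{-1/2}G_Nf-\lambda N^{-1}\sum_i\delta_i|f(X_i)|\Big\}.$$
Fix $\epsilon>0$. If $\|f\|_2>\epsilon$, then $E\{\pi(X)|f(X)|\}\ge c\epsilon^2/\Lambda$. By Lemma 2, $\sup_{\mathcal H}|G_Nf|=O_p(1)$. So, with probability tending to one, the expression in braces is negative for all such $f$. The remaining $f$ are controlled by (A.3). Letting $\epsilon\to0$, we obtain nonnegative weights $w^*$ with
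$$\max_i|w_i^*-1/\pi(X_i)|\le\lambda,\qquad D(w^*)=o_p(N^{-1/2}).$$

*Convergence of the weights.* This step adapts an argument of Hirshberg & Wager (2021). Write $\|w\|_N^2=N^{-1}\sum_i\delta_iw_i^2$. Comparison with $w^*$ in Step 2 gives
$$ND(\hat w)^2+\|\hat w\|_N^2\le E\{1/\pi(X)\}+o_p(1).$$
In particular $D(\hat w)\to0$ in probability. For a fixed $f$ in the linear span of $\mathcal R$, it follows that $N^{-1}\sum_i\delta_i\hat w_if(X_i)\to Ef(X)$. Expanding the square and using (A.13),
$$ND(\hat w)^2+\|\hat w-f\|_N^2\le E\big[\pi(X)\{f(X)-1/\pi(X)\}^2\big]+o_p(1).$$
The span of $\mathcal R$ contains all trigonometric polynomials, with arbitrary real frequencies. It is therefore dense in $L^2$ of the law of $X$. Choosing $f$ close to $1/\pi$ and using (A.13) again, we conclude that
$$D(\hat w)=o_p(N^{-1/2}),\qquad\|\hat w-1/\pi\|_N=o_p(1).$$
By (A.5) and Lemma 1, $F_{\hat w}$ has the expansion (6).

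*The projection is negligible.* By (A.5),
$$\|F_{\hat w}-F_{1/p}\|_\infty\le D(1/p)+D(\hat w)+\Delta_N,$$
where $\Delta_N=\|R_{\hat w}-R_{1/p}\|_\infty$. Lemma 1 gives $E(\Delta_N|\mathbf X,\delta)\le CN^{-1/2}\|\hat w-1/p\|_N$.

If $p(X)=\pi(X)$ almost surely, then $\Delta_N=o_p(N^{-1/2})$, and so $\|\hat F-F_{\hat w}\|_\infty=o_p(N^{-1/2})$. Otherwise, density of the span gives an $f\in\mathcal R$ with $E[\{\pi(X)/p(X)-1\}f(X)]\ne0$. Then $D(1/p)$ stays bounded away from zero in probability, while $D(\hat w)+\Delta_N=o_p(1)$. Hence $\hat F=F_{\hat w}$ with probability tending to one. This proves (6).

*Weak convergence.* Define
$$A_N(y)=N^{-1/2}\sum_i\{Q(y|X_i)-F(y)\},\qquad B_N(y)=N^{-1/2}\sum_i\frac{\delta_i\varepsilon_i(y)}{\pi(X_i)}.$$
The functions $Q(y|\cdot)$ are bounded and totally ordered, so they form a Donsker class. Thus $A_N$ has a Gaussian limit.

Given $(\mathbf X,\delta)$, the summands of $B_N$ are independent, centered and bounded. By (A.13), the conditional covariance of $B_N$ converges in probability to
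$$E\big[\pi(X)^{-1}\{Q(y\wedge y'|X)-Q(y|X)Q(y'|X)\}\big].$$
Apply the Lindeberg theorem conditionally. Since $A_N$ is a function of $\mathbf X$, the finite dimensional distributions of $(A_N,B_N)$ converge to those of two independent Gaussian processes. Their covariances add to $\Sigma$.

For tightness, choose $-\infty=y_0<\dots<y_M=\infty$ with $\eta_l=\Pr(y_{l-1}<Y<y_l)\le\eta$ for every $l$. Lemma 1 with $q=4$ gives
$$E\max_l\sup_{y_{l-1}<y<y_l}|B_N(y)-B_N(y_{l-1})|^4\le C\sum_l(\eta_l^2+\eta_l/N)\le C(\eta+1/N).$$
The finite partition criterion (van der Vaart & Wellner, 1996, Theorem 1.5.6) shows that $B_N$ is asymptotically tight. Weak convergence follows.

The limit is a tight Gaussian process whose increments have variance at most $C|F(y)-F(y')|$. Its paths are therefore almost surely continuous at $\xi_\alpha$. The quantile map is Hadamard differentiable at $F$ tangentially to such paths, with derivative $h\mapsto-h(\xi_\alpha)/F'(\xi_\alpha)$ (van der Vaart, 1998, Lemma 21.3). The delta method gives the last claim. ∎
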